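# Fair and Efficient Lotteries for Few Homogeneous Goods: An Approximation Scheme, and PPAD-Hardness for One Good

Claude

*Autonomous unpublished manuscript*

## Abstract

Caragiannis, Gkatzelis, Psomas and Schoepflin introduced a fair division model in which an agent's value for a good is a non-decreasing function of the amount she receives, and values add across goods. They computed lotteries that are ex-ante envy-free and approximately Pareto optimal among the *envy-free* lotteries. They asked whether one can compete with *all* lotteries.

We answer this question. For every fixed number of goods and every fixed $\epsilon>0$, we compute in polynomial time an exactly ex-ante envy-free lottery such that no lottery improves every agent by a factor of $1+\epsilon$. The algorithm uses value and cut queries, allows any number of agents, and needs neither concavity nor a Lipschitz bound. In contrast, for inverse-polynomial $\epsilon$ the problem is PPAD-hard, even with a *single* good and valuations that are almost linear. Assuming the PCP conjecture for PPAD, it is also PPAD-hard for some constant $\epsilon$ when the number of goods is unbounded.

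## 1 Introduction

Many shared resources, such as energy, memory or voting stock, are homogeneous: a recipient cares only about her quantity. Her value need not be proportional to that quantity. One agent may be content with very little, while another gains nothing until she holds a majority. Caragiannis, Gkatzelis, Psomas and Schoepflin [6] proposed a model for such preferences, and showed that in this model lotteries reach utilities that no deterministic division can.

Their algorithm returns an envy-free lottery that is approximately Pareto optimal among envy-free lotteries. This guarantee does not exclude another lottery that everybody strictly prefers. They therefore asked for an envy-free lottery that is approximately Pareto optimal among all lotteries.

The two tasks are different in kind. After discretization, the first is a linear program. The second is known to have a solution through a fixed-point argument with one dimension per agent [8], and that space can be searched when there are few agents [7]. In the motivating applications, however, many agents share a few resources. In that regime we know of no earlier approximation scheme or hardness result, even for one good.

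### 1.1 Results and Techniques

We use the definition of [6]: a lottery is $\epsilon$-Pareto optimal if the agents cannot *all* be improved by a factor of $1+\epsilon$. Envy-freeness is exact throughout. The table summarizes our results.

| | Fixed $\epsilon$ | Inverse-polynomial $\epsilon$ |
|---|---|---|
| Fixed number of goods | Polynomial time (Theorem 3) | PPAD-hard, already for one good (Theorem 1) |
| Unbounded number of goods | PPAD-hard for small $\epsilon$, assuming PCP for PPAD (Theorem 2) | PPAD-hard (Theorem 1) |

In Section 3, we restate approximate Pareto optimality in terms of welfare weights.

In Section 4, we prove both hardness results with one reduction. Each variable of a circuit is stored as the difference between the weights of two almost identical agents, and envy between them enforces the gates. An arithmetic code on piece sizes fits the entire circuit into one good. All slopes of all valuations lie in $[1-\rho,1+\rho]$, for any fixed $\rho>0$.

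In Section 5, we give the approximation scheme. We show that some nearly efficient lottery results from letting the agents shop, with equal budgets, at random nonlinear prices of a restricted form. We do not compute this market. Instead, we prove that it has a *sketch* whose number of entries is independent of the number of agents. The sketch never overestimates an agent's utility, and it is accurate on weighted average. Enumerating sketches then reduces the problem to linear programming.

### 1.2 Related Work

**Homogeneous goods.** The model and the question come from [6]. Aziz et al. [2] study deterministic allocations in this model. Deciding whether an envy-free and Pareto optimal one exists is NP-hard for three goods, and takes polynomial time for one good with piecewise linear valuations. Theorem 1 shows that one good is already hard for lotteries.

**Envy-free and efficient lotteries.** Cole and Tao [8] prove existence for every finite set of outcomes that is closed under swapping agents; see [12, 23] for further existence results. For explicitly listed partitions, Caragiannis, Hansen and Rathi [7] prove membership in PPAD and give a polynomial algorithm for a constant number of agents.

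In one-sided matching, where there are as many goods as agents, Tröbst and Vazirani [22] prove PPAD-hardness. Garg, Tao and Végh [14] compute envy-free matching lotteries that are Pareto optimal up to a factor of about $e^{1/e}$. Braverman et al. [5] ask whether the matching problem is hard for constant error. Theorem 2 is an analogue in our model and does not settle their question.

**Markets with few goods.** Equilibria with a constant number of goods can be computed for piecewise linear concave utilities [11] and in matching markets [1]. These algorithms rely on having one price per good, which does not suffice here (Section 5.1). With many goods, equilibria with approximately optimal bundles are hard under the PCP conjecture for PPAD [10]. Our hardness results concern lotteries that need not come with prices.

**Tools.** Obtaining envy-freeness from equal budgets is classical [15, 24], as is adjusting welfare weights until budgets balance [18]. We also use the separation of valuable items in knapsack [20], assignment prices [21], linear grouping [13], and the ellipsoid method with approximate separation [16]. The reduction starts from Pure-Circuit [9].

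## 2 Preliminaries

There are $n$ agents and $m$ divisible goods. A *split* of a good is a vector in $[0,1]^n$ with sum at most $1$. An *outcome* $x=(x_{ik})$ consists of one split for each good $k$. A *lottery* is a finitely supported distribution over outcomes, written as an explicit list. Thus every lottery is ex-post feasible.

Agent $i$ has continuous, non-decreasing valuation functions $f_{ik}$ with $f_{ik}(0)=0$. Her value for the bundle of agent $j$ is
$$u_i(x_j)=\sum_k f_{ik}(x_{jk}).$$
We assume that every agent values something; other agents can be given nothing and ignored. For a lottery $L$, let $u_i(L_j)$ be the expectation of $u_i(x_j)$. We write $u_i(L)=u_i(L_i)$ and $u(L)=(u_i(L))_i$.

A lottery $L$ is *envy-free* (EF) if $u_i(L_i)\ge u_i(L_j)$ for all $i,j$. It is *$\epsilon$-Pareto optimal* ($\epsilon$-PO) if no lottery $L'$, envy-free or not, has $u_i(L')\ge(1+\epsilon)u_i(L)$ for all $i$ with at least one strict inequality.

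A value query returns $f_{ik}(z)$. A cut query returns the least $z$ at which $f_{ik}$ reaches a given value. For running times, we assume that the answers are rational numbers of at most $b$ bits.

An instance of **Pure-Circuit** has nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to label the nodes with $0$, $1$ or $\bot$ so that every gate is satisfied.

- A NAND gate has two inputs and one output. The output must be $0$ if both inputs are $1$, and must be $1$ if some input is $0$.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-hard even when each node is an input of exactly one gate ([9]; see [10, Theorem 2.1]).

The *PCP conjecture for PPAD* [3] is equivalent to the following statement [10, Theorem 2.2]: for some constant $c>0$, satisfying a $1-c$ fraction of the gates of such instances is PPAD-hard. A proof of the conjecture appears in a recent preprint [19]. We keep it as an explicit hypothesis and use it only in Theorem 2.

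## 3 Moving Beyond the Envy-Free Benchmark

For a vector $w\ge0$ of weights, let
$$W(w)=\max_x\sum_i w_iu_i(x_i).$$

**Lemma 1.** *Let $L$ be a lottery.*

*(a) If $W(w)<(1+\epsilon)\,w\cdot u(L)$ for some $w\ge0$, then $L$ is $\epsilon$-PO.*

*(b) If $L$ is $\epsilon$-PO, then $W(w)\le(1+\epsilon)\,w\cdot u(L)$ for some nonzero $w\ge0$.*

*Proof.* In (a), a lottery with $u(L')\ge(1+\epsilon)u(L)$ would have weighted welfare above $W(w)$. In (b), the convex set of achievable utility vectors is disjoint from $\{y: y_i>(1+\epsilon)u_i(L)\text{ for all }i\}$. A separating hyperplane has a non-negative normal $w$. ∎

The lemma explains the gap between the two benchmarks. With *any* positive weights, the best EF lottery is Pareto optimal among EF lotteries. It need not be Pareto optimal among all lotteries, even for linear valuations [4]. For the stronger benchmark we must find weights at which imposing envy-freeness costs almost nothing.

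## 4 Computational Complexity

**Theorem 1.** *Fix $\rho>0$. Finding an EF and $n^{-11}$-PO lottery is PPAD-hard, even for one good and explicitly given piecewise linear valuations with all slopes in $[1-\rho,1+\rho]$.*

**Theorem 2.** *Fix $\rho>0$ and assume the PCP conjecture for PPAD. There is a constant $\epsilon>0$ such that finding an EF and $\epsilon$-PO lottery is PPAD-hard for the same class of valuations, when $m$ is part of the input.*

The idea is as follows. Each node has two twin agents, and the difference of their weights is its value. A gate is a particular way of splitting the good. Its weighted welfare depends on the values of the input nodes, so efficiency determines whether it is used. This split gives one output twin slightly less than the other. Her envy can be removed only by sometimes giving her the entire good, and that is efficient only when her weight is high.

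### 4.1 The construction

Take a Pure-Circuit instance with $N$ nodes, each an input of exactly one gate. We may assume that $1/\rho$ is an integer and $\rho\le1/10$. The *inputs of a node* are the inputs of the gate that outputs it.

**Gates as thresholds.** We associate with each node $v$ an affine function $\ell_v(z)=d_v+\sum_u e_{vu}z_u$, where $u$ ranges over its inputs.

- If $v$ is the output of a NAND gate with inputs $u,u'$, then $\ell_v(z)=1-z_u-z_{u'}$.
- If $v,v'$ are the outputs of a PURIFY gate with input $u$, then $\ell_v(z)=z_u-\frac12$ and $\ell_{v'}(z)=z_u+\frac12$.

Given $z\in\mathbb R^N$, label $v$ with $1$ if $z_v\ge0.9$, with $0$ if $z_v\le-0.9$, and with $\bot$ otherwise. A gate is satisfied provided that its inputs have $|z_u|\le1.1$ and each of its outputs $v$ obeys
$$\sigma\ell_v(z)\ge0.4\ \Longrightarrow\ \sigma z_v\ge0.9\qquad\text{for both signs }\sigma.\tag{1}$$
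Indeed, for NAND, two inputs labeled $1$ give $\ell_v\le-0.8$, and an input labeled $0$ gives $\ell_v\ge0.8$. For PURIFY, one of $|\ell_v|,|\ell_{v'}|$ is always at least $1/2$. If $|z_u|\ge0.9$, both functions have the sign of $z_u$ and magnitude at least $0.4$.

**Agents and teams.** Each node $v$ has two *twins* $v^+,v^-$, two *guards* and $996$ *hosts*, so $n=1000N$. It also has three *teams*.

- The *home team* has the twins of $v$ as its followers. Any one host of $v$ may be its leader.
- For each sign $\sigma$, the *gate team* $(v,\sigma)$ has the twins of $v$ and the twins of the inputs of $v$ as its followers. Each gate team has its own guard as leader.

A team $g$ has $r_g\in\{2,4,6\}$ followers. A twin belongs to at most six gate teams.

For Theorem 1, we place all $3N$ teams on one good. For Theorem 2, each team has its own good. Let $K\in\{3N,1\}$ be the number of teams per good, and number the teams of each good $g=1,\dots,K$. Define
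$$D=\frac{1000}{\rho},\qquad \kappa_g=g+6Kg^2,\qquad A=1000D\kappa_K,$$
$$s_g=A+D\kappa_g,\qquad T=100.5\,A,\qquad \zeta=\frac{\rho}{4T}.$$
Both $s_g$ and $T$ are multiples of $D$, and $A\le s_g\le1.001A$. We give each good size $T$. Dividing all amounts and values by $T$ restores the usual scale.

**Valuations.** For each good, an agent has a set of *peaks* $(y,\beta)$, with position $y$ and height $\beta\in[-1,1]$. Every agent has the peak $(0,0)$. Guards and hosts have the peak $(T,0)$, and twins have the peak $(T,-\zeta T/(1+\zeta))$. Each team $g$ on the good contributes the following peaks.

| Team | Agent | Position | Height |
|---|---|---|---|
| Home team of $v$ | $v^+$ and $v^-$ | $s_g$ | $0$ |
| | each host of $v$ | $T-2s_g$ | $0$ |
| Gate team $(v,\sigma)$ | $v^{\sigma}$ | $s_g-1$ | $+1$ |
| | $v^{-\sigma}$ | $s_g+1$ | $-1$ |
| | $u^{\pm}$, for each input $u$ | $s_g$ | $\pm\sigma e_{vu}/2$ |
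| | the guard | $T-r_gs_g$ | $\sigma d_v\zeta$ |

For integers $x\in[0,T]$, let
$$f_{ik}(x)=x+\max\Big\{-201,\ \max_{(y,\beta)}\big(\beta-\rho|x-y|\big)\Big\},$$
where $(y,\beta)$ ranges over the peaks of agent $i$ for good $k$. Interpolate linearly between consecutive integers.

A peak's term exceeds $-201$ only within distance $202/\rho$ of its position. Distinct peaks of an agent are at least $D-2$ apart, so they do not interfere. In particular, $f_{ik}(0)=0$. All slopes lie in $[1-\rho,1+\rho]$, and hence
$$0.9x\le f_{ik}(x)\le1.1x.\tag{2}$$

A *solo* is a split that gives the whole good to one agent. A *team split* gives the followers and one leader of a team the positions of their peaks for that team. We call these two kinds of splits *designated*. In a designated split, the heights sum to at most $\zeta$.

**Lemma 2.** *An integer split $x$ of good $k$ that is not designated has $\sum_i f_{ik}(x_i)\le T-\rho/2$.*

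*Proof.* Suppose that the sum exceeds $T-\rho/2$. The difference $f_{ik}(x_i)-x_i$ is at most $1$, and it is at most $0$ when $x_i\le A/2$. At most $200$ agents have $x_i>A/2$. Hence no agent has difference $-201$, and each agent's value is determined by a peak $(y_i,\beta_i)$. At most $200$ of these peaks have $y_i\ne0$. Our supposition becomes
$$\Big(T-\sum_i x_i\Big)+\rho\sum_i|x_i-y_i|<\frac\rho2+\sum_i\beta_i\le201.\tag{3}$$

Thus $|T-\sum_i y_i|\le201/\rho$. Replace each position $s_g\pm1$ by $s_g$. The resulting sum is a multiple of $D$ within $201/\rho+200<D$ of $T$, so it equals $T$.

If some position is $T$, then $y$ is a solo. Otherwise, exactly one position belongs to a leader. Two leaders would exceed $T$, since each has position above $0.9T$. With no leader, there would be $r\le100$ followers, and their sum would lie in $[rA,rA+A/10]$, which does not contain $T$.

Let the leader's team be $g$, and let the followers' peaks come from teams $g_1,\dots,g_r$. Then $\sum_j s_{g_j}=r_gs_g$. This forces $r=r_g$ and $\sum_j\kappa_{g_j}=r\kappa_g$. Since $|\sum_jg_j-rg|<6K$, we obtain
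$$\sum_jg_j=rg\qquad\text{and}\qquad\sum_jg_j^2=rg^2.$$
Therefore $\sum_j(g_j-g)^2=0$. Only $r_g$ agents have follower peaks for team $g$, so $y$ is a team split.

In either case, $\sum_i\beta_i\le\zeta\le\rho/2$. Now (3) gives $\sum_i|x_i-y_i|<1$, so $x=y$. ∎

### 4.2 Reading the circuit from the weights

Let $L$ be EF and $\epsilon$-PO. We may assume that it uses integer splits. To see this, take a split with prefix sums $\Sigma_i$, draw $U$ uniformly from $[0,1)$, and give agent $i$ the amount $\lfloor\Sigma_i+U\rfloor-\lfloor\Sigma_{i-1}+U\rfloor$. This is feasible, and it rounds each amount to an adjacent integer without changing its mean. It therefore preserves every $u_i(L_j)$.

For the same reason, $W(w)$ is attained on integer splits, and dynamic programming computes it in time polynomial in $n,m,T$. We can thus minimize $W(w)$ subject to $w\ge0$ and $w\cdot u(L)=1$ by the ellipsoid method. This yields weights as in Lemma 1(b).

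Rescale the weights so that $\max_iw_if_{ik}(T)=T$; this expression does not depend on $k$. Guards and hosts then have weight at most $1$, and twins have weight at most $1+\zeta$. Put
$$z_v=\frac{w_{v^+}-w_{v^-}}{2\zeta},\qquad \bar w_v=\frac{w_{v^+}+w_{v^-}}2.$$
The reduction outputs the labeling given by $z$.

For a split $x$ of good $k$, write $\mathrm{val}(x)=\sum_iw_if_{ik}(x_i)$, and let $W_k\in[T,2T]$ be its maximum. Set $\xi=\zeta/100$. Call an integer split *tight* if $\mathrm{val}(x)\ge T-\xi$, and *slack* otherwise. By Lemma 2, a split that is not designated has value at most $(1+\zeta)(T-\rho/2)\le T-\rho/4$. So every tight split is designated, and only team splits can have value above $T$.

From now on, probabilities refer to choosing a good $k$ uniformly at random and drawing its split $x$ from $L$. The choice of $w$ gives $\mathbb E[W_k-\mathrm{val}(x)]\le2\epsilon T$. By Markov's inequality,
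$$\Pr[x\text{ is slack}]\le\mu:=2\epsilon T/\xi.$$
We will choose $\epsilon$ so that $\mu\le1/20$.

Envy-freeness and (2) imply $\mathbb E x_j\le\frac{11}9\mathbb Ex_i$ for all $i,j$. Tight splits allocate the whole good, so $0.95T\le\sum_i\mathbb Ex_i\le T$. It follows that
$$\frac{3T}{4n}\le\mathbb Ex_i\le\frac{5T}{4n}\qquad\text{for every agent }i.\tag{4}$$
Applied to a twin, (4) shows that the splits of a home team have total probability at most $126/n$. Applied to a guard, it shows that the split of a gate team has probability at most $2/n$.

Conditional on any good, team splits therefore have probability at most $3N\cdot126/n<1/2$. Hence
$$\mathbb E[W_k-\mathrm{val}(x)\mid k]\ge(W_k-T)/2.$$
So at most a $2\mu$ fraction of the goods have $W_k>T+\xi$, and these goods carry at most $6\mu N$ teams.

Call a node *clean* if both of the following hold:

- every split of its three teams has value at most $T+\xi$;
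- each of its agents has $\mathbb E[x_i\cdot\mathbf 1\{x\text{ is slack}\}]\le1/(4n)$.

At most $4n\mu T$ agents violate the second condition. Thus all but $O(\mu TN)$ nodes are clean.

**Lemma 3.** *If $v$ is clean, then $|\bar w_v-1|\le\xi/A$ and $|z_v|\le1.1$. If, in addition, the solo of $v^\sigma$ is tight, then $\sigma z_v\ge0.9$.*

*Proof.* By (4), the hosts of $v$ together receive at least $747T/n$ in expectation. At most $126T/n$ comes from home splits, and at most $249/n$ from slack splits. So some host has a tight solo, and her weight is at least $1-\xi/T$. Let $s$ be the follower size of the home team. The split that she leads gives
$$2s\bar w_v+(1-\xi/T)(T-2s)\le T+\xi.$$
Hence $\bar w_v\le1+\xi/A$.

A twin whose solo is tight has weight at least
$$(1+\zeta)(1-\xi/T)\ge1+0.99\zeta.\tag{5}$$
By the upper bound on $\bar w_v$, at least one twin has a slack solo. From gate teams and slack splits she receives at most
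$$6\cdot\frac2n\cdot2A+\frac1{4n}<\frac{3T}{4n}.$$
So some home split of $v$ is tight. Its leader has weight at most $1$, which gives $2s\bar w_v+T-2s\ge T-\xi$. Hence $\bar w_v\ge1-\xi/A$.

The remaining claims follow from $\sigma z_v=(w_{v^\sigma}-\bar w_v)/\zeta$, from $w_{v^\sigma}\le1+\zeta$, and from (5). ∎

**Lemma 4.** *If $v$ and its inputs are clean, then $v$ obeys (1).*

*Proof.* Consider the split of the gate team $g=(v,\sigma)$. The twins of $v$ contribute $2s_g\bar w_v$ to its value. The twins of an input $u$ contribute $2s_g\bar w_u+\sigma e_{vu}\zeta z_u$. The guard's unweighted value is $F=T-r_gs_g+\sigma d_v\zeta$, which lies in $(0,T]$. By Lemma 3, the value of the split is within $7\xi$ of
$$T+\sigma\zeta\,\ell_v(z)-(1-w_{\rm guard})F.\tag{6}$$

Suppose that $\sigma\ell_v(z)\ge0.4$, so that $\sigma\zeta\ell_v(z)\ge40\xi$. Applying (6) to the opposite team $(v,-\sigma)$ shows that its split is slack.

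The split of $(v,\sigma)$ has value at most $T+\xi$, so (6) gives $(1-w_{\rm guard})T\ge32\xi$. Thus the guard's solo is slack. Her team split is now the only tight split that could give her anything. By (4) and cleanliness, it is tight and has probability at least $1/(2n)$.

Let $i=v^\sigma$ and $j=v^{-\sigma}$, and consider the envy $f_{ik}(x_j)-f_{ik}(x_i)$.

- In the split of $(v,\sigma)$, it equals $2-2\rho\ge1.8$.
- In every other tight split, except possibly the solo of $i$, we have $x_j\ge x_i$, so the envy is non-negative.
- Slack splits contribute at least $-1.1/(4n)$ to its expectation.

If the solo of $i$ were slack, the expected envy would be at least $0.9/n-0.275/n>0$. So that solo is tight, and Lemma 3 gives $\sigma z_v\ge0.9$. ∎

*Proof of Theorems 1 and 2.* By Lemmas 3 and 4, every gate whose nodes are clean is satisfied. Each node belongs to two gates. For fixed $\rho$ we have $\mu=O(\epsilon T^2)$, so the number of violated gates is $O(\mu TN)=O(\epsilon T^3N)$.

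With one good, $T=O(N^3)$, so the instance has polynomial size. For $\epsilon=n^{-11}$ and large $N$, we have $\mu\le1/20$ and no gate is violated. Circuits of bounded size are solved directly. This proves Theorem 1.

With one good per team, $T$ is a constant. There are at least $N/2$ gates. For a sufficiently small constant $\epsilon$, we have $\mu\le1/20$ and at most a $c$ fraction of the gates are violated. This proves Theorem 2. ∎

## 5 Approximately Optimal Among All Lotteries

We now develop the approximation scheme. Normalize the valuations so that $\sum_kf_{ik}(1)=1$ for each agent. Fix $\epsilon\in(0,1]$ and let $\delta=1/\lceil30/\epsilon\rceil$.

For each $i$ and $k$, ask cut queries at all multiples of $\delta f_{ik}(1)/n$ up to $f_{ik}(1)$. Let $S$ consist of all the answers, together with $0$ and $1$. Then ask for the value of every $f_{ik}$ at every point of $S$. This takes $O(n^3m^2/\epsilon)$ queries, and we make no others. Let $s_{\min}$ be the least positive element of $S$.

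An *$S$-lottery* uses only sizes in $S$, so we know all of its utilities exactly. Let $W_S(w)$ be the maximum weighted welfare of such a lottery. Rounding all pieces down to $S$ costs each agent at most $\delta/n$. Giving everything to one agent shows that $W_S(w)\ge\max_iw_i$. Therefore
$$W(w)\le(1+\delta)W_S(w).\tag{7}$$

### 5.1 A failed first attempt

It is tempting to search for one price per good, let the agents buy lotteries with equal budgets, and hope that feasibility problems disappear in a large population. They do not, as a many-agent version of an example in [6] shows.

Suppose that half of the agents want the entire good, and each of the others wants a $1/n$ fraction. With price $1$ and budgets $1/n$, each agent in the first group buys the whole good with probability $1/n$. Each agent in the second group buys her fraction with certainty. Expected demand equals supply. Yet the first group occupies the entire good half of the time, so the second group cannot always be served. This holds however large $n$ is.

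We therefore let the prices depend on the realized split.

### 5.2 Corrected attempt: Random prices with equal budgets

Let $\eta=\delta/m$ and $\theta=\eta^2$, and define
$$\phi(t)=\max\{t,\ t^2/\theta\}.$$
At *rate* $\lambda$, the list price of size $s$ is $\phi(\lambda s)$. It is linear for cheap pieces and then grows quickly.

Consider one good and values $v_i:S\to\mathbb R_{\ge0}$ with $v_i(0)=0$. Suppose that the best split with sizes in $S$ has total value $\mathrm{OPT}\le1$. A *sale* consists of a split $x\in S^n$, a rate $\lambda\in[\theta,1/s_{\min}]$ and prices $q:S\to\mathbb R$ such that:

1. $\theta s\le q(s)\le\phi(\lambda s)$ for all $s\in S$;
2. each $x_i$ maximizes $v_i(s)-q(s)$ over $S$;
3. at most $1/\theta$ agents make a *discounted* purchase, meaning $q(x_i)<\phi(\lambda x_i)$;
4. $\sum_iv_i(x_i)\ge\mathrm{OPT}-3\eta$.

**Lemma 5.** *A sale exists.*

*Proof.* Take an optimal split $x^*$. Call the pieces $x_i^*$ with $v_i(x^*_i)\ge\theta$ *lots*. There are at most $1/\theta$ lots. Let $\ell$ be $1$ minus their total size.

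An *arrangement* matches some lots to distinct agents and gives every unmatched agent a size $y_i\in S$. Its *load* is $\sum_iy_i$, taken over the unmatched agents. An arrangement of load at most $\ell$ is a feasible split. The *score* at rate $\lambda$ adds $v_i(s)-\theta s$ for each agent matched to a lot of size $s$, and $v_i(y_i)-\phi(\lambda y_i)$ for each unmatched agent. An arrangement of maximum score is *$\lambda$-optimal*.

In a $\lambda$-optimal arrangement, every unmatched agent has $\phi(\lambda y_i)\le v_i(y_i)\le1$. Hence
$$\lambda y_i\le\eta.\tag{8}$$

*Choosing the rate.* We find a rate $\lambda$ and a $\lambda$-optimal arrangement whose load $d$ satisfies
$$0\le\lambda(\ell-d)\le2\eta.\tag{9}$$
At rate $1/s_{\min}$, (8) forces load zero. Let $\lambda$ be the least rate in $[\theta,1/s_{\min}]$ at which some optimal arrangement has load at most $\ell$. It exists because there are finitely many arrangements and their scores are continuous. If $\lambda=\theta$, then (9) holds.

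Otherwise, by continuity, a second $\lambda$-optimal arrangement has load above $\ell$. The union of the two matchings decomposes into paths, cycles and isolated vertices. On each component we may follow either arrangement. Scores add over components, so every such combination is $\lambda$-optimal.

Switch from the first arrangement to the second, one component at a time. A component contains at most two agents who are unmatched in the second arrangement. By (8), each switch raises the load by at most $2\eta/\lambda$. Stopping just before the load first exceeds $\ell$ gives (9).

*Welfare.* For comparison, match every lot to its owner in $x^*$. Give each other agent $x_i^*$ if $\lambda x_i^*\le\theta$, and zero otherwise. Such an agent has $v_i(x_i^*)<\theta$, so in both cases she contributes at least $v_i(x_i^*)-\lambda x_i^*$ to the score. The optimal score is thus at least $\mathrm{OPT}-\theta-\lambda\ell$.

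Since $\phi(t)\ge t$, the welfare of our arrangement is at least its score plus $\lambda d$. By (9), it is at least $\mathrm{OPT}-\theta-2\eta\ge\mathrm{OPT}-3\eta$.

*Prices.* Let $o_i=\max_{y\in S}\big(v_i(y)-\phi(\lambda y)\big)$. Our matching has maximum weight when the edge between agent $i$ and a lot $j$ of size $s_j$ has weight $v_i(s_j)-\theta s_j-o_i$. Duality for the assignment problem [21] gives numbers $p_j\ge0$ with the following property. If lot $j$ is offered at $\theta s_j+p_j$, and every size is offered at its list price, then each agent's choice maximizes her surplus. Let $q(s)$ be the lowest price at which size $s$ is offered. Only matched agents can receive a discount, so all four conditions hold. ∎

We next choose the weights so that everyone spends the same amount.

**Lemma 6.** *There are positive weights $w$ with $W_S(w)=1$, a budget $B\in[\theta s_{\min}/n,1]$, and, for each good $k$, a finitely supported random sale for the values $w_if_{ik}$, such that every agent's expected total payment is $B$.*

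*Proof.* For $\omega$ in the probability simplex $\Delta$, put $w=\omega/W_S(\omega)$. This is continuous in $\omega$, and $w_i\le1$. The optima $\mathrm{OPT}_k$ of the individual goods sum to $1$.

Let $\Pi(\omega)$ be the set of total payment vectors obtained by choosing one sale for each good. It is nonempty by Lemma 5. It lies in $[0,1]^n$, since no agent pays more than her weighted value. Sales range over a compact set, and conditions 1–4 are closed jointly in the sale and in $w$. Hence $\Pi$ has a closed graph. By Carathéodory's theorem, so does its convex hull.

Kakutani's theorem gives a fixed point of
$$(\omega,\pi)\ \mapsto\ \Big(\operatorname*{arg\,min}_{\omega'\in\Delta}\ \omega'\cdot\pi\Big)\times\operatorname{conv}\Pi(\omega)$$
on $\Delta\times[0,1]^n$. At this point, an agent with $\omega_i>0$ pays $B:=\min_j\pi_j$. An agent with $\omega_i=0$ pays zero, which is then also the minimum. So all agents pay $B$.

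Every choice of sales has welfare at least $1-3m\eta>0$. Someone therefore buys a positive size and pays at least $\theta s_{\min}$. It follows that $B\ge\theta s_{\min}/n>0$, and so all weights are positive. ∎

Fix these objects, and let $L^*$ be the resulting $S$-lottery. By condition 4,
$$w\cdot u(L^*)\ge1-3\delta.\tag{10}$$

A *plan* chooses, for each good $k$, a random size $Y_k\in S$ that may depend on the realized sale. Its cost is $\mathbb E\sum_kq_k(Y_k)$. By condition 2, every plan satisfies
$$w_i\,\mathbb E\sum_kf_{ik}(Y_k)-\mathbb E\sum_kq_k(Y_k)\le w_iu_i(L^*)-B.$$
Since $w_i>0$, we conclude:

> **(★)** No plan of cost at most $B$ gives agent $i$ utility above $u_i(L^*)$.

The purchases of any other agent form such a plan. Hence $L^*$ is exactly envy-free.

### 5.3 Sketching the market

The random sales may have many realizations, too many to guess. We replace them by a short description. Let $\alpha=\delta\theta^2/2$ and $\gamma=\delta\alpha$; both have integer reciprocals. Let $G$ be the set of integer powers of $1+\delta$ in $[\theta s_{\min}/(2n),\,2/s_{\min}]$.

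A *sketch* consists of:

- a budget $\hat B\in G$;
- for each good $k$, sizes $s_{kt}\in S$ for $1\le t\le1/\alpha$, and rates $\lambda_{kr}\in G$ for $1\le r\le1/\gamma-2$;
- a set $X$ of at most $1/(\alpha\gamma)$ *exceptional* agents, each with a *target* $\tau_i\in[0,1]$ that is a multiple of $\delta/n$.

A sketch defines several menus for each good $k$. Menu $0$ offers each size $s_{kt}$ at price $t\alpha$, and size zero for free. Menu $r\ge1$ offers every $s\in S$ at price $\phi(\lambda_{kr}s)$.

An agent $i\notin X$ picks one offer from each menu, possibly at random. Both her values and her payments are multiplied by $\gamma$. Her *target* $\tau_i$ is the largest expected total value that she can obtain with expected total payment at most $\hat B$. This is a linear program.

**Lemma 7.** *Some sketch has $\tau_i\le u_i(L^*)$ for every agent $i$, and $w\cdot\tau\ge1-10\delta$.*

*Proof.* Represent the random sale of good $k$ as a step function of a uniform $U\in(0,1]$, ordered so that its rate $\lambda_k(U)$ is non-decreasing. Define the sketch as follows.

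- $\hat B$ is $B$ rounded down to $G$.
- $\lambda_{kr}$ is $\lambda_k((r+1)\gamma)$ rounded up to $G$.
- $s_{kt}$ is the largest $s\in S$ such that, with probability at least $\gamma$, some size $s'\ge s$ has price at most $t\alpha$. The size $s=0$ always qualifies.
- $X$ contains the agents with $\Pr[w_if_{ik}(x_{ik})\ge\alpha]\ge\gamma$ for some good $k$. Their targets are their utilities in $L^*$, rounded down.

Each exceptional agent has $w_iu_i(L^*)\ge\alpha\gamma$, so $|X|\le1/(\alpha\gamma)$.

*No target is too high.* We turn the choices of an agent $i\notin X$ into a plan. Fix a good $k$, and suppose that she takes offer $t$ of menu $0$ with probability $p_t$. On a set of values of $U$ of measure at least $\gamma$, the sale offers a size at least $s_{kt}$ at a price at most $t\alpha$. Since $\sum_t\gamma p_t\le\gamma$, we can successively reserve disjoint subsets of these sets, of measure $\gamma p_t$. On each, the plan makes the corresponding purchase.

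Next, for $r=1,2,\dots$, reserve an unused subset of $(0,(r+1)\gamma]$ of measure $\gamma$. This is possible because measure at most $r\gamma$ has been used so far. On this subset,
$$q_k(s)\le\phi(\lambda_k(U)s)\le\phi(\lambda_{kr}s),$$
so the plan can copy her choice from menu $r$ at no greater cost. Elsewhere it buys nothing.

Over all goods, the plan costs at most $\hat B\le B$ and has utility at least $\tau_i$. By (★), $\tau_i\le u_i(L^*)$.

*The targets are high on average.* Call a value of $U$ *lucky* for good $k$ if $U\le2\gamma$, or if for some $t$ a size larger than $s_{kt}$ has price at most $t\alpha$. By the maximality of $s_{kt}$, each $t$ contributes probability less than $\gamma$. So $U$ is lucky with probability at most $2\gamma+\gamma/\alpha\le2\delta$.

Cancel all purchases at lucky values of $U$. This loses weighted welfare at most $2\delta\sum_k\mathrm{OPT}_k=2\delta$. Also cancel all discounted purchases of weighted value below $\theta^2$. By condition 3, this loses at most $m\theta\le\delta$. By (10), the remaining purchases have weighted welfare at least $1-6\delta$.

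We now copy the remaining purchases of each agent $i\notin X$ into the menus.

An undiscounted purchase at $U\in((r+1)\gamma,(r+2)\gamma]$ is copied into menu $r$. This interval has measure $\gamma$, so these purchases fit. Since $\lambda_{kr}\le(1+\delta)\lambda_k(U)$, the price grows by a factor of at most $(1+\delta)^2$.

Consider a remaining discounted purchase, with size $s$, price $p\le1$ and weighted value $v\ge\theta^2$. Choose $t\ge1$ minimal with $p\le t\alpha$. Since $U$ is not lucky, $s\le s_{kt}$. We replace the purchase by offer $t$ of menu $0$, which has at least the same value and costs at most $p+\alpha$. Because $i\notin X$ and $v\ge\alpha$, all her purchases of this kind for good $k$ have total probability below $\gamma$. So they fit into menu $0$.

We must check that the extra $\alpha$ is small *relative to $p$*. With probability at least $\gamma$, the sale offers a size at least $s_{kt}\ge s$ at a price at most $t\alpha$. Whenever it does, the agent's surplus is at least $v-t\alpha$, and so is her weighted value. Since $i\notin X$, this forces $v-t\alpha<\alpha$. Thus
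$$p>v-2\alpha\ge\theta^2/2=\alpha/\delta,$$
and the price grows by a factor of at most $1+\delta$.

The copied purchases cost at most $(1+\delta)^2B\le(1+\delta)^3\hat B$. Keeping each with probability $(1+\delta)^{-3}\ge1-3\delta$ meets the budget. Rounding the exceptional targets loses weighted welfare at most $\delta$, since $w_i\le1$. Altogether,
$$w\cdot\tau\ge(1-3\delta)(1-6\delta)-\delta\ge1-10\delta.\qquad∎$$

### 5.4 From targets to a lottery

For a nonzero vector $\tau\ge0$, let $t(\tau)$ be the largest $t$ such that some $S$-lottery has $u(L)\ge t\tau$. Define $t_{\rm EF}(\tau)$ in the same way over EF $S$-lotteries. Linear programming duality gives
$$t(\tau)=\min\{W_S(w'):w'\ge0,\ w'\cdot\tau=1\}.\tag{11}$$

**Lemma 8.** *In time polynomial in the input size and $1/\delta$, one can compute an exactly EF $S$-lottery with $u(L)\ge(1-\delta)\,t_{\rm EF}(\tau)\,\tau$. The same holds for $t(\tau)$ without the EF requirement.*

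*Proof.* Scale $\tau$ so that its largest entry is $1$. Giving everything to a uniformly random agent is EF, so both optima lie in $[1/n,1]$.

The program for $t_{\rm EF}$ has a probability variable for each outcome. Its dual minimizes $z$ over $w',y\ge0$ with $w'\cdot\tau=1$, subject to
$$\sum_iw'_iu_i(x_i)+\sum_{i,j}y_{ij}\big(u_i(x_i)-u_i(x_j)\big)\le z$$
for every outcome $x$ with sizes in $S$. The left side is a sum of functions of the individual sizes $x_{jk}$, each vanishing at zero. Sizes with negative contribution can be discarded. Maximizing the sum then amounts to $m$ multiple-choice knapsack problems, which have a fully polynomial approximation scheme [17].

Let $a=1-\delta/2$. For $z=1,a,a^2,\dots$, run the ellipsoid method on the dual constraints, using an $a$-approximate knapsack solution to look for a violated constraint, as in [16]. If none is found at some point $(w',y)$ that meets the other constraints, then the optimum is at most $z/a$, and we move to the next $z$.

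After $O(\delta^{-1}\log(2n))$ values of $z$, a run proves infeasibility using polynomially many outcomes. The primal restricted to these outcomes and the empty outcome has value above $z$, and we solve it exactly. The preceding run shows that the true optimum is at most $z/a^2$. Since $a^2\ge1-\delta$, the claim follows. For $t(\tau)$, omit the variables $y$. ∎

**The algorithm.**

1. Make the queries that determine $S$ and the values on $S$.
2. For every sketch with nonzero targets $\tau$, use Lemma 8 to compute an EF lottery $L$ for $\tau$.
3. For each such $L$, use Lemma 8 again to compute an estimate between $(1-\delta)\,t(u(L))$ and $t(u(L))$.
4. Return the lottery with the smallest estimate.

**Theorem 3.** *For continuous non-decreasing valuations that are additive across goods, the algorithm returns an exactly ex-ante envy-free lottery that is $\epsilon$-Pareto optimal among all lotteries. It makes $O(n^3m^2/\epsilon)$ queries. If the answers have at most $b$ bits, it runs in time $(nmb/\epsilon)^{O(m^8/\epsilon^{11})}$, which is polynomial for fixed $m$ and $\epsilon$.*

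*Proof.* A sketch has $O\big(m/\gamma+1/(\alpha\gamma)\big)=O(m^8/\epsilon^{11})$ entries. Each entry has a number of choices polynomial in $n,m,b,1/\epsilon$. This gives the running time. Every candidate is an EF $S$-lottery, and hence is EF for the true valuations.

For the sketch of Lemma 7, the lottery $L^*$ shows that $t_{\rm EF}(\tau)\ge1$. The corresponding candidate therefore has
$$w\cdot u(L)\ge(1-\delta)(1-10\delta)\ge1-11\delta.$$
By (11), its estimate is at most $1/(1-11\delta)$.

It follows that the returned lottery $\hat L$ has $t(u(\hat L))\le1/(1-12\delta)$. By (11) and (7), there is $w'\ge0$ with $w'\cdot u(\hat L)=1$ and
$$W(w')\le\frac{1+\delta}{1-12\delta}<1+30\delta\le1+\epsilon.$$
Lemma 1(a) completes the proof. ∎

## 6 Additional Observations and Future Work

The algorithm uses continuity only to make cut queries well defined. It also works for right-continuous valuations with jumps, if a cut query returns $\min\{z:f_{ik}(z)\ge v\}$. In particular, it applies to a fixed number of types of identical indivisible units, with supplies written in binary. There a cut query is a binary search with value queries, and every size in $S$ is a whole number of units. By the rounding in Section 4.2, Theorem 1 also holds for polynomially many units of a single type.

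The exponent in Theorem 3 is far too large for practical use. Theorem 1 rules out time polynomial in both $n$ and $1/\epsilon$, unless PPAD is solvable in polynomial time. It leaves open a running time of the form $g(m,\epsilon)\cdot\mathrm{poly}(n,b)$.

Our sketch relies on the total orders on sizes and on rates within one good. Bundles of several goods have no such order. Is there an approximation scheme for two goods when valuations are not additive across them? One may also ask for stronger approximate efficiency, which limits how much a single agent can gain when nobody loses. Theorem 3 does not provide that guarantee.

## 7 Conclusion

For a fixed number of homogeneous goods with values that add across goods, exact ex-ante envy-freeness can be combined in polynomial time with Pareto optimality among all lotteries, up to any fixed error. This answers the question of [6] for arbitrarily many agents. Both restrictions have a complexity-theoretic reason. Inverse-polynomial error is PPAD-hard for one almost linear good, and, under the PCP conjecture for PPAD, small constant error is PPAD-hard for many goods.
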